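# 1 Adaptive experimental design in parallel: rounds, batch size and information gain

Claude

*Autonomous unpublished manuscript*

## 1.1 Introduction

An adaptive design policy, such as one trained by Deep Adaptive Design (DAD) (Foster et al., 2021), waits for each outcome before it chooses the next design. A policy with horizon $T$ therefore occupies $T$ rounds of experimentation. The third of the *Essays* from which we start places these policies inside Bayesian reinforcement learning, asks what sets experimental design apart, and identifies long horizons as a difficulty.

This essay studies one difference that bears directly on the horizon. A reinforcement learning agent cannot act in a state it has not reached. An experiment leaves the system unchanged, so it can be run before we know whether the policy will ask for it. How much of the horizon can be removed in this way?

We answer this question up to a constant factor. Suppose that outcomes are binary, that the policy has expected information gain (EIG) at most $I$, and that $b$ experiments can be run at once. The number of rounds needed to reproduce the policy is, in the worst case, of order

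$$1+\frac{I}{\log\left(1+\sqrt b\, I/T\right)}. \tag{1}$$

Thus *a batch size of $b$ shortens the horizon by a factor of $\sqrt b$, until the number of rounds reaches the information gain.* After that point, larger batches help only logarithmically.

The upper bound holds for every prior, likelihood and policy, and the reproduction is exact. It also extends to finite outcome spaces and to Gaussian noise. The construction drafts future outcomes from a predictive model and corrects the draft using replicated experiments, which play the part of side information.

The lower bound shows that the square root cannot be improved. One might expect that experiments can be batched at little cost while the posterior has barely moved. This is false even when the whole experiment yields only one nat. We also prove lower bounds for two goals much weaker than reproduction: choosing between two models, and gaining half as much information as the policy. We close with a comparison to earlier work and a section containing the maximal inequality behind the lower bounds.

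## 1.2 Sequential and parallel experiments

We have a prior $p(\theta)$, designs $\xi$ and outcomes $y\sim p(y|\theta,\xi)$. Outcomes are independent given $\theta$ and the designs, and any design may be repeated. As in DAD, a policy chooses $\xi_t=\pi(h_{t-1})$ deterministically, so we identify the history $h_t$ with $(y_1,\dots,y_t)$. Its EIG (Lindley, 1956) is

$$\mathcal I_T(\pi)=\mathbb E_{p(\theta)p(h_T|\theta,\pi)}\left[\log\frac{p(h_T|\theta,\pi)}{p(h_T|\pi)}\right]. \tag{2}$$

A *$b$-parallel procedure* works in rounds. In each round it selects at most $b$ designs, using earlier outcomes and its own randomness, and then observes their outcomes together. It stops almost surely and returns an output.

We say that the procedure *reproduces* $\pi$ if, for every $\theta$, its output has distribution $p(h_T|\theta,\pi)$. Such a procedure is at least as informative as $\pi$ in the sense of Blackwell (1953). It gains at least as much information about every function of $\theta$, and it does at least as well in every terminal decision problem.

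For a given problem and policy, take the infimum of the expected number of rounds over all $b$-parallel procedures that reproduce the policy. Let $\mathcal R(T,I,b)$ be the supremum of this quantity over problems with binary outcomes and $T$-step policies with $\mathcal I_T(\pi)\le I$. Define

$$G(T,I,b)=\frac{I}{\log\left(1+\sqrt b\,I/T\right)}. \tag{3}$$

**Theorem 1** (Round complexity of adaptive design). *There is an absolute constant $c>0$ such that, for all integers $T,b\ge1$ and all $1\le I\le T$,*

$$c\,\big(1+G(T,I,b)\big)\;\le\;\mathcal R(T,I,b)\;\le\;100\,\big(1+G(T,I,b)\big). \tag{4}$$

We prove the upper bound in Section 1.3 and the lower bound in Section 1.4. Since $u/(1+u)\le\log(1+u)\le u$, we have

$$T/\sqrt b\;\le\; G(T,I,b)\;\le\; T/\sqrt b+I. \tag{5}$$

The obvious way to parallelise a policy is to run every design it might request in its next $\log_2 b$ steps. This takes about $T/\log b$ rounds, and Theorem 1 shows that it is optimal when $I$ is proportional to $T$. In long experiments, $I$ is usually much smaller. If $I=\mathcal O(\log T)$, as in regular parametric models, then batches of size $T$ reduce the horizon to $\mathcal O(\sqrt T)$.

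## 1.3 Speculative design

### 1.3.1 Replicates as side information

Suppose we simulate the next few outcomes and run the designs that the policy would choose along this draft. We would like to accept or reject the draft according to its likelihood under the true $\theta$, which is unknown. We will instead use a random distribution that we can evaluate, and whose mean is the true one.

We say that the outcomes have *replication dimension* $d$, a positive integer, if the following holds for each $k\ge2$. From $k$ independent replicates $s=(y^{(1)},\dots,y^{(k)})$ of a design $\xi$, we can compute a distribution $\hat p(\cdot|s,\xi)$ such that, for every $\theta$,

$$\mathbb E_s\left[\hat p(\cdot|s,\xi)\right]=p(\cdot|\theta,\xi),\qquad \mathbb E_s\left[\mathrm{KL}\big(\hat p(\cdot|s,\xi)\,\|\,p(\cdot|\theta,\xi)\big)\right]\le\frac dk. \tag{6}$$

**Lemma 2.** *Outcomes that take $d+1$ values have replication dimension $d$. So do outcomes $y\sim N(\mu(\theta,\xi),\Sigma(\xi))$ in $\mathbb R^d$, where $\Sigma(\xi)$ is known and nonsingular and $\mu$ is arbitrary.*

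*Proof.* In the finite case, take the empirical distribution of the replicates. It is unbiased. Its KL divergence from $p$ is at most its $\chi^2$-divergence, which has expectation $\sum_{y:p(y)>0}(1-p(y))/k\le d/k$.

In the Gaussian case, take $\hat p=N(\bar y,(1-1/k)\Sigma)$, where $\bar y\sim N(\mu,\Sigma/k)$ is the sample mean. This averages to $N(\mu,\Sigma)$, and its expected divergence is $\frac d2\log\frac{k}{k-1}\le d/k$. □

### 1.3.2 Drafting and verifying a segment

Let $q(y|h)$ be any *forecaster* of the next outcome, and let $q(h_T)$ be the distribution on histories that it generates. Fix integers $A\ge2$, $k\ge2$ and $\ell\ge1$.

At a history $h$, we define two ways to draw a triple $(s,f,y)$, where $f\in\{0,1\}$ is a flag. In both, $s$ consists of $k$ fresh replicates of the design $\pi(h)$. Write $\hat p=\hat p(\cdot|s,\pi(h))$ and $q=q(\cdot|h)$ for densities with respect to a common measure, and set $\epsilon=\int(\hat p-Aq)_+$. Given $s$, the pair $(f,y)$ has the following density.

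| | $f=0$ | $f=1$ |
|---|---|---|
| Target | $\min(\hat p,Aq)$ | $(\hat p-Aq)_+$ |
| Proposal | $(1-\epsilon/2)\,q$ | $\frac12(\hat p-Aq)_+$ |

Under the target, $y\sim\hat p$ given $s$. By (6), $y$ then has the true outcome distribution.

The unknown distribution of $s$ is common to the target and the proposal, so it cancels from their ratio. This is the same cancellation that gives the generalized Donsker–Varadhan representation in Section 5.4 of the *Essays*. The ratio that remains is computable, and it is bounded:

$$\frac{\min(\hat p(y)/q(y),A)}{1-\epsilon/2}\le 2A\quad\text{if }f=0,\qquad\qquad 2\quad\text{if }f=1. \tag{7}$$

A *segment* from $h$ is a sequence of these steps, with each $y$ appended to the history. Its *weight* $w$ is the product of the ratios (7). The segment ends at the first step after which one of the following holds: the flag is $1$, or $w\ge A$, or $\ell$ steps have been taken, or the history has length $T$. The weight is below $A$ before the last step, so the final weight is at most $2A^2$.

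A proposal segment can be generated in a single round, using at most $k\ell$ experiments.

1. Draft the next $\ell$ outcomes from $q$, stopping at the horizon. This fixes up to $\ell$ designs.
2. Run $k$ replicates of each of these designs.
3. Go through the draft in order, setting $f=1$ with probability $\epsilon/2$ at each step. If $f=0$, keep the drafted outcome. If $f=1$, replace it with a draw from $(\hat p-Aq)_+/\epsilon$. Stop when the segment ends.

A replacement always ends the segment, so we never need a design that lies off the draft.

The *speculative procedure* starts from the empty history. In each round, it generates $2A^2$ independent proposal segments from the current history and accepts each with probability $w/(2A^2)$. It appends the first accepted segment, if there is one. It stops when the history has length $T$.

### 1.3.3 Counting the rounds

**Theorem 3** (Speculative design). *Suppose the outcomes have replication dimension $d$. For every forecaster, the speculative procedure reproduces $\pi$ using at most $2A^2k\ell$ experiments per round. For every $\theta$, its number of rounds $N$ satisfies*

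$$\mathbb E[N|\theta]\le\frac{e}{e-1}\left(\left\lceil\frac T\ell\right\rceil+\frac{5}{\log A}\left(D_\theta+\frac{Td}{k}\right)\right),\qquad D_\theta=\mathrm{KL}\big(p(h_T|\theta,\pi)\,\|\,q(h_T)\big). \tag{8}$$

*Proof.* Fix $\theta$. The weight $w$ is the density of a target segment with respect to a proposal segment. Each proposal is therefore accepted with probability exactly $1/(2A^2)$, and the first accepted proposal is distributed as a target segment.

The target step depends only on the current history, and segments end at stopping times. Hence the accepted segments, joined together, are distributed as $T$ consecutive target steps. By (6), the output has distribution $p(h_T|\theta,\pi)$.

Each round succeeds with probability $1-(1-1/(2A^2))^{2A^2}\ge1-1/e$. It remains to bound the expected number of segments in a run of the target process.

Because $\hat p$ is unbiased, $\mathbb E_s[\mathrm{KL}(\hat p\|q)]=\mathbb E_s[\mathrm{KL}(\hat p\|p)]+\mathrm{KL}(p\|q)$. Summing over steps and applying the chain rule gives

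$$\hat D:=\mathbb E\left[\sum_{t=1}^T\mathrm{KL}(\hat p_t\|q_t)\right]\le D_\theta+\frac{Td}{k}. \tag{9}$$

Let $\varphi(x)=x\log x-x+1\ge0$. Convexity gives $\varphi(x)\ge\varphi(\min(x,A))+(x-A)_+\log A$. Writing $\tilde p=\min(\hat p,Aq)$, we obtain

$$\mathrm{KL}(\hat p\|q)\ge\int q\,\varphi(\tilde p/q)+\epsilon\log A. \tag{10}$$

This is trivial when $\hat p$ is not absolutely continuous with respect to $q$. We now count the segments according to how they end.

*Segments that end with a flag.* A target step has $f=1$ with probability $\epsilon$. By (10), the expected number of flags is at most $\hat D/\log A$.

*Segments that end with $w\ge A$.* Given $s$, the KL divergence from one target step to one proposal step is

$$\epsilon\log2+\int\tilde p\log\frac{\tilde p}{q}-(1-\epsilon)\log\left(1-\frac\epsilon2\right). \tag{11}$$

The integral equals $\int q\,\varphi(\tilde p/q)-\epsilon$, and $-(1-\epsilon)\log(1-\epsilon/2)\le\epsilon/2$. Since $A\ge2$, inequality (10) shows that (11) is at most $\mathrm{KL}(\hat p\|q)$. For a segment from any starting history, the chain rule then gives

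$$\mathbb E_{\text{target}}\left[\sum_{t\in\text{segment}}\mathrm{KL}(\hat p_t\|q_t)\right]\ge\mathbb E_{\text{proposal}}[\varphi(w)]\ge\frac{\varphi(A)}{A}\,\mathbb P_{\text{target}}(w\ge A). \tag{12}$$

The second inequality holds because $\varphi(x)/x$ increases on $[1,\infty)$. For $A\ge2$, we have $\varphi(A)/A=\log A-1+1/A\ge\frac14\log A$. Summing (12) over segments shows that at most $4\hat D/\log A$ of them end in this way, in expectation.

*All other segments.* These have length $\ell$ or finish the history, so there are at most $\lceil T/\ell\rceil$ of them.

Adding the three counts proves (8). □

**Corollary 4.** *Suppose the outcomes have replication dimension $d$, and that $\mathcal I_T(\pi)\le I$ with $0<I\le T$. Then some $b$-parallel procedure reproduces $\pi$ in at most $100(1+G(T,I,b/d))$ expected rounds.*

*Proof.* Write $\beta=\sqrt{b/d}$, $u=\beta I/T\le\beta$ and $G=I/\log(1+u)$. If $\beta<4$, we run $\pi$ itself, which takes $T\le4G$ rounds by (5).

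Otherwise, let $q$ be the posterior predictive distribution, so that $\mathbb E_{p(\theta)}[D_\theta]=\mathcal I_T(\pi)$. Choose

$$A=\max\left(2,\lfloor\sqrt u\rfloor\right),\qquad \ell=\left\lfloor\frac{\beta}{2A}\right\rfloor,\qquad k=2d\ell. \tag{13}$$

We have $A\le\max(2,\sqrt\beta)\le\beta/2$, so $\ell\ge1$ and $\ell\ge\beta/(4A)$. The batch size is at most $4A^2\ell^2d\le b$.

Since $\log(1+u)\le\min(u,\sqrt u)$, we have $T/\ell\le4AI/u\le8G$. Since $1+u\le1+(A+1)^2\le A^4$, we have $I/\log A\le4G$. Averaging (8) over the prior gives

$$\mathbb E[N]\le\frac e{e-1}\left(1+8G+20G+\frac{20G}{\log2}\right)\le100(1+G). \tag{14}$$

□

Taking $d=1$ proves the upper bound in Theorem 1.

The procedure can also be run without posterior inference and without knowing $I$. If we take $A=2$ in (13), any forecaster gives $\mathcal O(1+D_\theta+T\sqrt{d/b})$ expected rounds. For a forecaster trained on simulated histories, the prior mean of $D_\theta$ is the variational marginal upper bound of Foster et al. (2019). A poor forecaster costs extra rounds, but the output remains exact. For finite outcome spaces, this is true even when the assumed likelihood is wrong, provided that replicates are i.i.d.

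## 1.4 A matching lower bound

We now construct a policy that learns very little and is still hard to parallelise.

The designs are the internal nodes $v\in\{\pm1\}^{<n}$ of a binary tree of depth $n$. The parameter $\psi=(\psi_v)$ consists of independent uniform signs. For a fixed $0<\gamma\le1/2$, design $v$ returns a sign with mean $\gamma\psi_v$. The *tree policy* starts at the root, runs the design at its current node, and moves to the child named by the outcome. It reaches the leaf $x\in\{\pm1\}^n$ with probability $2^{-n}L_\psi(x)$, where

$$L_\psi(x)=\prod_{t=1}^n\left(1+\gamma x_t\psi_{x_{<t}}\right). \tag{15}$$

The leaf is marginally uniform, and the signs $x_t\psi_{x_{<t}}$ are i.i.d. with mean $\gamma$. Pinsker's Inequality and the $\chi^2$ bound on the KL divergence give

$$\frac{n\gamma^2}{2}\le\mathcal I_n(\pi)=\mathbb E[\log L_\psi(x)]\le n\gamma^2. \tag{16}$$

So the policy finds a leaf at which $L_\psi$ tends to be large. We bound how quickly a parallel procedure can do the same. Let $\mathcal F_j$ contain all of the procedure's internal randomness and the outcomes of its first $j$ rounds. Define

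$$\Phi_j=\max_x\,\mathbb E[L_\psi(x)|\mathcal F_j],\qquad \Phi_0=1. \tag{17}$$

**Lemma 5** (Progress in one round). *There is an absolute constant $C_0$ such that, if round $j$ contains $b_j$ experiments, then*

$$\mathbb E[\Phi_j|\mathcal F_{j-1}]\le\left(1+4\gamma^2\sqrt{b_j}\right)^{C_0}\Phi_{j-1}. \tag{18}$$

*Proof.* Condition on $\mathcal F_{j-1}$. The likelihood factorises over nodes, so the $\psi_v$ are independent under the posterior, with means $\mu_v$ say. Thus

$$\mathbb E[L_\psi(x)|\mathcal F_{j-1}]=\prod_t\left(1+\gamma x_t\mu_{x_{<t}}\right). \tag{19}$$

Suppose the round runs design $v$ a total of $n_v$ times, and changes its posterior mean by $\delta_v$. The $\delta_v$ are independent. A single outcome $y$ changes a posterior mean $\mu$ by

$$\frac{\gamma y(1-\mu^2)}{1+\gamma y\mu}, \tag{20}$$

which is a martingale increment of size at most $2\gamma$. By the Azuma–Hoeffding bound, $\Delta_v=2\gamma\delta_v$ has mean zero and satisfies $\mathbb E[e^{\lambda\Delta_v}]\le e^{\lambda^2\sigma_v^2/2}$ with $\sigma_v^2=16\gamma^4n_v$.

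The round multiplies (19) by

$$\prod_t\left(1+\frac{x_t}{2(1+\gamma x_t\mu_{x_{<t}})}\,\Delta_{x_{<t}}\right). \tag{21}$$

Each factor is positive, and each coefficient lies in $[-1,1]$ because $\gamma\le1/2$. Lemma 10 in Section 1.8 bounds the expected maximum of (21) over $x$ by $(1+\sigma)^{C_0}$, where $\sigma^2=\sum_v\sigma_v^2=16\gamma^4b_j$. □

*Proof of the lower bound in Theorem 1.* Take $n=T$ and $\gamma^2=I/(4T)$. By (16), the EIG is at most $I$.

Suppose that a procedure reproduces the tree policy, stopping after $N$ rounds with output $\hat x$. By (16) and Jensen's Inequality,

$$\frac I8\le\mathbb E[\log L_\psi(\hat x)]\le\mathbb E[\log\Phi_N]. \tag{22}$$

Lemma 5 and Jensen's Inequality bound the conditional mean of $\log\Phi_j-\log\Phi_{j-1}$ by $C_0\log(1+\sqrt{b_j}\,I/T)$. Since $\log\Phi_j$ is bounded, we can sum up to the stopping time $N$ to obtain

$$\frac I8\le C_0\,\mathbb E\left[\sum_{j=1}^N\log\left(1+\sqrt{b_j}\,I/T\right)\right]. \tag{23}$$

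With $b_j\le b$, this gives $\mathbb E[N]\ge G(T,I,b)/(8C_0)$.

We also have $\mathcal R(T,I,b)\ge1$. Indeed, a policy that repeatedly observes a single fair bit without noise has EIG $\log2\le I$, and a procedure that reproduces it can never stop before its first round. Combining the two bounds proves the result. □

Varying the batch size from round to round does not help.

**Corollary 6** (Rounds against experiments). *Let $1\le I\le r\le T$. Every $T$-step policy with binary outcomes and EIG at most $I$ can be reproduced with $\mathcal O(r)$ rounds and $\mathcal O(T^2/r)$ experiments in expectation. Every procedure that reproduces the tree policy above satisfies*

$$\mathbb E[\text{rounds}]\cdot\mathbb E[\text{experiments}]\ge\frac{T^2}{64C_0^2}. \tag{24}$$

*Proof.* For the first claim, take $b=\lceil(T/r)^2\rceil$ and use (4) and (5). For the second, apply $\log(1+u)\le u$ in (23). The Cauchy–Schwarz Inequality then gives $T/(8C_0)\le\mathbb E[\sum_{j\le N}\sqrt{b_j}]\le(\mathbb E[N]\,\mathbb E[\sum_{j\le N}b_j])^{1/2}$. □

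## 1.5 Lower bounds for model selection and information gain

Exact reproduction is a strong requirement, and one might suspect that it is the source of the lower bound. In fact, the same number of rounds can be needed to learn a single bit. We use the setting of the first of the *Essays*, in which $\theta=(m,\psi)$ consists of a model index and an auxiliary parameter.

We will need a simple bound on information. For binary outcomes, comparing the data of any procedure with a sequence of fair coins gives

$$I(\theta;\text{data})\le\mathbb E\left[\sum_{\text{experiments}}\mathrm{KL}\big(p(\cdot|\theta,\xi)\,\|\,\text{fair coin}\big)\right]. \tag{25}$$

**Theorem 7** (Model selection). *There is an absolute constant $c_1>0$ with the following property. Let $T\ge2$ and $768\log T\le I\le T$. There is a problem with binary outcomes and two equally likely models such that:*

1. *A $T$-step policy, whose EIG about $(m,\psi)$ is at most $I$, identifies $m$ with probability at least $1-e^{-I/128}$.*
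2. *For every $b$, a $b$-parallel procedure with at most $c_1G(T,I,b)$ rounds gains at most $e^{-I/128}$ nats about $m$, and identifies $m$ with probability at most $\frac12+e^{-I/128}$.*

*Proof.* Use the tree with $n=T-1$ and $\gamma^2=I/(4T)$, so that $n\gamma^2\ge I/8$. Let $m$ be an independent uniform sign. Call a leaf $x$ *good* if $L_\psi(x)\ge e^{I/64}$. Add one design for each leaf. It returns $m$ if the leaf is good, and a fresh fair sign otherwise.

For the first claim, follow the tree policy, run the design at the leaf it reaches, and report the outcome. By (25), the EIG is at most $n\gamma^2+\log2\le I$. We have

$$\mathbb E\left[L_\psi(x)^{-1/2}\right]=\left(\frac{\sqrt{1+\gamma}+\sqrt{1-\gamma}}2\right)^n\le\left(1-\frac{\gamma^2}4\right)^{n/2}\le e^{-I/64}. \tag{26}$$

By Markov's Inequality, the leaf fails to be good with probability at most $e^{-I/128}$.

For the second claim, set $c_1=1/(256(C_0+2))$ and $u=\sqrt b\,I/T$. Consider a procedure with at most $r\le c_1G(T,I,b)$ rounds. We may assume $r\ge1$.

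Define a *null* problem in which every leaf design returns a fair sign. Couple the two problems by using the same $\psi$, the same outcome noise and the same internal randomness. Let $E$ be the event that the procedure runs a good leaf in the null problem. The two runs agree until a good leaf is first chosen, so $E$ is also the event that it runs one in the real problem.

In the null problem, the leaf outcomes can be treated as internal randomness, so Lemma 5 applies. By Markov's Inequality, a leaf chosen in round $j$ is good with conditional probability at most $e^{-I/64}\Phi_{j-1}$. We also have $b\le T^2(1+u)^2$, and (5) gives $r\le T$. A union bound now yields

$$\mathbb P(E)\le rb\,(1+u)^{C_0r}e^{-I/64}\le T^3(1+u)^{(C_0+2)r}e^{-I/64}\le e^{I/256}e^{I/256}e^{-I/64}=e^{-I/128}. \tag{27}$$

The variables shared by the coupling are independent of $m$, and they determine $E$. Outside $E$, they also determine all of the real data. Conditioning on them gives $I(m;\text{data})\le\mathbb P(E)\log2$, and bounds the probability of identifying $m$ by $\frac12+\mathbb P(E)$. □

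The square root also appears for the objective that DAD itself optimises, the EIG about the full parameter.

**Corollary 8** (Information gain). *For all sufficiently large $T$ and all $b\le T/\log T$, there is a problem with binary outcomes and a policy with at most $2T$ steps such that:*

1. *The policy has EIG of order $\sqrt b\log T$, and a $b$-parallel procedure reproduces it in $\mathcal O(T/\sqrt b)$ expected rounds.*
2. *Every $b$-parallel procedure with at most $c_1T/\sqrt b$ rounds gains less than half as much information as the policy.*

*Proof.* Take the construction of Theorem 7 with $I=768\log T$. Replace $m$ by $K=\lceil\sqrt b\,I\rceil\le T$ independent signs. For a leaf $x$ and $i\le K$, design $(x,i)$ returns $m_i$ if $x$ is good, and a fair sign otherwise.

The policy walks to a leaf and runs its $K$ designs. It reads every sign correctly with probability at least $1-T^{-6}$, so Fano's Inequality shows that its EIG is at least $(K-2)\log2$. By (25), its EIG is at most $I/4+K\log2\le K$. Since $K=\mathcal O(T/\sqrt b)$, the first claim follows from (4) and (5).

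For a procedure with $r\le c_1T/\sqrt b$ rounds, (5) and (27) give $\mathbb P(E)\le T^{-6}$. By (25), it gains at most $rb(\gamma^2+T^{-6})\le c_1K/4+1$ nats. This is less than $\frac12(K-2)\log 2$. □

## 1.6 Larger outcome spaces

Corollary 4 replaces $b$ by $b/d$. For finite outcome spaces, the resulting term $T\sqrt{d/b}$ is necessary up to a logarithm.

**Proposition 9.** *Let $1\le d\le b$ be integers and let $1\le I\le T$. There is a problem with $2d$ outcomes and a $T$-step policy with EIG at most $I$, such that every $b$-parallel procedure that reproduces the policy has*

$$\mathbb E[N]\ge\frac{T\sqrt{d/b}}{8+8\log(2bd+1)}. \tag{28}$$

*Proof.* Outcomes are pairs $(i,a)\in\{1,\dots,d\}\times\{\pm1\}$, and the tree has one child for each outcome. Take independent uniform signs $\psi_{v,i}$, and let $p(i,a|\psi,v)=(1+\gamma a\psi_{v,i})/(2d)$ with $\gamma^2=I/(4T)$. The tree policy is defined as before. For a leaf $x=((i_t,a_t))_{t\le T}$, set $L_\psi(x)=\prod_t(1+\gamma a_t\psi_{x_{<t},i_t})$. Equations (16) and (22) continue to hold.

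Condition on the past at the start of a round. As in Lemma 5, the round increases the logarithm of the posterior mean of $L_\psi(x)$ by at most

$$X(x)=\sum_t c_t\,\delta_{x_{<t},i_t},\qquad c_t=\frac{\gamma a_t}{1+\gamma a_t\mu_{x_{<t},i_t}},\qquad |c_t|\le2\gamma. \tag{29}$$

Reveal the outcomes of the round one at a time. Each changes $X(x)$ by at most $4\gamma^2$, and the change has conditional mean zero given the index $i$ of that outcome. The change vanishes unless the experiment lies on the path to $x$ and returns the index that $x$ uses there. This has probability at most $1/d$.

Take $z=\sqrt{d/b}\le1$ and $\lambda=z/(4\gamma^2)$. Then

$$\mathbb E\left[e^{\lambda X(x)}\right]\le\left(1+\frac{\cosh z-1}{d}\right)^b\le e^{bz^2/d}=e. \tag{30}$$

The variable $X(x)$ is determined by the deepest node on its path that is run in this round, together with the child that $x$ takes there. Including zero, there are at most $2bd+1$ distinct variables. Hence $\mathbb E[\max_xX(x)]\le(1+\log(2bd+1))/\lambda$.

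This bounds the expected increase of $\log\Phi_j$ in each round. By (22), the total expected increase is at least $T\gamma^2/2$, which gives (28). □

When $d$ is as large as $b$, parallelism can therefore save only a logarithmic factor in the worst case. An outcome that cannot be guessed in advance behaves much like a state that must be reached.

## 1.7 Comparing with other approaches to parallel experimentation

Guarantees for batch design have generally been tied to a particular objective or class of models. There are bounds on the cost of limited adaptivity for submodular and covering problems (Chen and Krause, 2013; Agarwal et al., 2019; Esfandiari et al., 2021; Ghuge et al., 2021), for Gaussian process optimisation (Desautels et al., 2014; Ma et al., 2026), and for efficient estimation in sequential trials (Li and Simchi-Levi, 2026). BatchBALD (Kirsch et al., 2019) optimises the information in a single batch. Azimi et al. (2010) are closest to us in spirit, since they choose a batch by simulating a sequential policy, but they aim only for an approximate match. To our knowledge, Theorem 1 is the first tight bound on the rounds needed to reproduce an arbitrary noisy design policy in terms of its own information gain.

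The upper bound builds on three existing ideas. Drafting and then verifying is the basis of speculative decoding (Leviathan et al., 2023), including its block form (Sun et al., 2024), and is related to parallel sampling with a counting oracle (Anari et al., 2024). Those methods can evaluate the target probabilities, whereas an experimenter sees only samples. Rejection sampling on segments that end when a likelihood ratio has moved comes from the protocol compression of Barak et al. (2013). Replacing a likelihood by an unbiased estimate on an extended space is the pseudo-marginal principle (Andrieu and Roberts, 2009).

The square root comes from having only samples. A draft of length $\ell$ needs about $\ell$ replicates of each design to keep its total estimation error near one nat, and so it costs about $\ell^2$ experiments. The main content of our lower bound is that no other procedure can avoid this cost. Its construction is inspired by the noisy trees of Ganor et al. (2014) and the approximate indexing function of Ben-David and Blais (2020), which also extract a useful address from very little information.

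Our results have some limits. The lower bounds are worst-case, and the tree has exponentially many designs and parameters, so structured models can permit better trade-offs. We have not determined the optimal dependence on dimension for Gaussian outcomes, nor optimised any constants. Finally, the speculative procedure runs experiments that the policy would not have requested. It is suited to settings where waiting for a round is costly and additional experiments are acceptable.

## 1.8 A maximal inequality for products along a tree

Here we prove the inequality used in Lemma 5. A union bound over paths would lose a logarithmic factor. We avoid this loss by unrolling the tree into a line and chaining along it.

We call $X$ *sub-Gaussian with proxy $\sigma^2$* if $\mathbb E[e^{\lambda X}]\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. We use Dudley's Inequality in the following form (Vershynin, 2018, Theorem 8.1.6). Suppose $(X_i)$ is a finite family in which $X_i-X_j$ is sub-Gaussian with proxy $\rho(i,j)^2$, for a pseudometric $\rho$ with covering numbers $\mathcal N(\eta)$. Then there is an absolute constant $C$ such that, for every $t\ge0$, with probability at least $1-2e^{-t^2}$,

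$$\max_{i,j}|X_i-X_j|\le C\left(\int_0^{\operatorname{diam}\rho}\sqrt{\log\mathcal N(\eta)}\,d\eta+t\operatorname{diam}\rho\right). \tag{31}$$

**Lemma 10.** *Let each internal node $v$ of a finite rooted binary tree carry a random variable $\Delta_v$. Suppose these are independent, have mean zero, and are sub-Gaussian with proxies $\sigma_v^2$. Let each edge $e$, leading from a node $v(e)$ to one of its children, carry a constant $c_e\in[-1,1]$ with $1+c_e\Delta_{v(e)}\ge0$ almost surely. For a node $x$, let $M(x)$ be the product of $1+c_e\Delta_{v(e)}$ along the path from the root to $x$. Then*

$$\mathbb E\left[\max_xM(x)\right]\le(1+\sigma)^{C_0},\qquad\sigma^2=\sum_v\sigma_v^2, \tag{32}$$

*where $C_0$ is an absolute constant.*

*Proof.* Let $X(x)$ be the sum of $c_e\Delta_{v(e)}$ along the path to $x$. Give each edge $e$ the length $\sigma_{v(e)}^2$. Let $x_0,x_1,\dots$ be a depth-first tour of the tree, and let $z_i$ be the distance walked on reaching $x_i$. Each edge is crossed twice, so the tour has length at most $4\sigma^2$.

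The tree path between $x_i$ and $x_j$ uses only edges that the tour crosses between times $i$ and $j$. It uses at most one edge below each node, except that it may use both edges below the lowest common ancestor. By independence, $X(x_i)-X(x_j)$ is therefore sub-Gaussian with proxy $2|z_i-z_j|$.

Consider a stretch of the tour with length $0<w\le1$, and let $O$ be the largest difference between two values of $X$ on it. For $\rho(i,j)=\sqrt{2|z_i-z_j|}$, the diameter is at most $\sqrt{2w}$ and $\mathcal N(\eta)\le1+2w/\eta^2$. By (31), we have $\mathbb E[e^{O/\sqrt w}]\le C_1$ for an absolute constant $C_1\ge1$. Convexity gives $e^O\le1+\sqrt w\,(e^{O/\sqrt w}-1)$, so

$$\mathbb E\left[e^O\right]\le1+C_1\sqrt w. \tag{33}$$

This also holds when $w=0$, since then $O=0$ almost surely.

Now divide the tour into stretches according to the value of $\lfloor z_i\rfloor$. There are at most $1+4\sigma^2$ stretches, each of length at most $\min(1,4\sigma^2)$. The nodes of a stretch form a connected subtree, which has a unique highest node $a$. For every $x$ in the stretch,

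$$M(x)\le M(a)\,e^{X(x)-X(a)}\le M(a)\,e^{O}. \tag{34}$$

Here $M(a)$ has mean one and depends only on the variables at strict ancestors of $a$. The quantity $O$ depends only on the variables at or below $a$, so the two are independent. Summing over stretches and using (33) gives

$$\mathbb E\left[\max_xM(x)\right]\le(1+4\sigma^2)(1+2C_1\sigma)\le(1+\sigma)^{4+2C_1}. \tag{35}$$

We may take $C_0=4+2C_1$. □

# References

Arpit Agarwal, Sepehr Assadi, and Sanjeev Khanna. Stochastic submodular cover with limited adaptivity. In *ACM-SIAM Symposium on Discrete Algorithms*, 2019.

Nima Anari, Ruiquan Gao, and Aviad Rubinstein. Parallel sampling via counting. In *ACM Symposium on Theory of Computing*, 2024.

Christophe Andrieu and Gareth O Roberts. The pseudo-marginal approach for efficient Monte Carlo computations. *The Annals of Statistics*, 37(2):697–725, 2009.

Javad Azimi, Alan Fern, and Xiaoli Z Fern. Batch Bayesian optimization via simulation matching. In *Advances in Neural Information Processing Systems*, 2010.

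Boaz Barak, Mark Braverman, Xi Chen, and Anup Rao. How to compress interactive communication. *SIAM Journal on Computing*, 42(3):1327–1363, 2013.

Shalev Ben-David and Eric Blais. A tight composition theorem for the randomized query complexity of partial functions. In *IEEE Symposium on Foundations of Computer Science*, 2020.

David Blackwell. Equivalent comparisons of experiments. *The Annals of Mathematical Statistics*, 24(2):265–272, 1953.

Yuxin Chen and Andreas Krause. Near-optimal batch mode active learning and adaptive submodular optimization. In *International Conference on Machine Learning*, 2013.

Thomas Desautels, Andreas Krause, and Joel W Burdick. Parallelizing exploration-exploitation tradeoffs in Gaussian process bandit optimization. *Journal of Machine Learning Research*, 15, 2014.

Hossein Esfandiari, Amin Karbasi, and Vahab Mirrokni. Adaptivity in adaptive submodularity. In *Conference on Learning Theory*, 2021.

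*Essays.* Five essays on Bayesian experimental design and mutual information, beginning with "Bayesian experimental design for model selection: variational and classification approaches". Manuscript.

Adam Foster, Martin Jankowiak, Elias Bingham, Paul Horsfall, Yee Whye Teh, Thomas Rainforth, and Noah Goodman. Variational Bayesian optimal experimental design. In *Advances in Neural Information Processing Systems*, 2019.

Adam Foster, Desi R Ivanova, Ilyas Malik, and Tom Rainforth. Deep adaptive design: Amortizing sequential Bayesian experimental design. In *International Conference on Machine Learning*, 2021.

Anat Ganor, Gillat Kol, and Ran Raz. Exponential separation of information and communication. In *IEEE Symposium on Foundations of Computer Science*, 2014.

Rohan Ghuge, Anupam Gupta, and Viswanath Nagarajan. The power of adaptivity for stochastic submodular cover. In *International Conference on Machine Learning*, 2021.

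Andreas Kirsch, Joost van Amersfoort, and Yarin Gal. BatchBALD: Efficient and diverse batch acquisition for deep Bayesian active learning. In *Advances in Neural Information Processing Systems*, 2019.

Yaniv Leviathan, Matan Kalman, and Yossi Matias. Fast inference from transformers via speculative decoding. In *International Conference on Machine Learning*, 2023.

Jiachun Li and David Simchi-Levi. Semiparametric efficiency in sequential experiments: Characterization and design via average propensity. *arXiv preprint arXiv:2606.31190*, 2026.

Dennis V Lindley. On a measure of the information provided by an experiment. *The Annals of Mathematical Statistics*, 27(4):986–1005, 1956.

Chenkai Ma, Keqin Chen, and Jonathan Scarlett. Batched kernelized bandits: Refinements and extensions. *arXiv preprint arXiv:2603.12627*, 2026.

Ziteng Sun et al. Block verification accelerates speculative decoding. *arXiv preprint arXiv:2403.10444*, 2024.

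Roman Vershynin. *High-Dimensional Probability: An Introduction with Applications in Data Science*. Cambridge University Press, 2018.
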